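# Optimal Round Complexity of Decentralized Resource Allocation in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents with concave utilities who trade $m$ resources over a changing network whose links form a connected graph within every window of at most $\kappa$ iterations. The bounds known for such networks multiply a network factor of order at least $\kappa n^2$ by the iteration count of a centralized method. We show that the quadratic factor has to be paid only once. With messages the size of one quantized gradient, and with a feasible allocation at every iteration, relative accuracy $\epsilon$ is reached in $O(\kappa n^2\log(1/\epsilon)+\kappa n/\sqrt\epsilon)$ iterations when the gradients are Lipschitz continuous. For nondifferentiable utilities the bound is $O(\kappa n^2\log(1/\epsilon)+\kappa n/\epsilon+1/\epsilon^2)$. Both bounds hold for every $m$. For $\kappa\ge2$ they are the best possible bounds independent of $m$, up to constant factors, even among protocols with unlimited messages. We also show that a protocol whose objective never decreases needs $\Omega(\kappa n^2/\sqrt\epsilon)$ iterations.

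**Key words.** resource allocation, dynamic networks, round complexity, network coding, nondifferentiable optimization

**AMS subject classifications.** 90C25, 91B32, 68W15

## 1. Introduction

A total $B\in\mathbb R^m$ of resources is to be divided among $n\ge 2$ agents, and only agent $i$ has access to its concave utility $f_i$. The agents wish to solve

$$\max_{\lambda_1,\dots,\lambda_n\in\mathbb R^m}\ f(\lambda)=\frac1n\sum_{i=1}^n f_i(\lambda_i)\quad\text{s.t.}\quad\sum_{i=1}^n\lambda_i=B. \tag{1}$$

They start from a feasible allocation $\lambda^1$. Messages and resources travel along the links of an undirected graph that changes at every iteration.

Lakshmanan and de Farias [13] analyzed the method in which neighbors trade in proportion to the difference of their gradients. Let $\lambda^*$ be optimal, let $\Delta=f(\lambda^*)-f(\lambda^1)$, and put

$$\tilde v_i(\lambda)=\nabla f_i(\lambda_i)-\frac1n\sum_j\nabla f_j(\lambda_j).$$

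For $L$-Lipschitz gradients, their main result [13, Theorem 3.1] bounds the smallest value of $\|\tilde v\|^2$ over $p$ windows by $3Ln^4\kappa\Delta/(4p)$. It therefore guarantees $\|\tilde v\|^2\le\epsilon nL\Delta$ after $O(\kappa^2n^3/\epsilon)$ iterations.

We give a randomized protocol that meets the same criterion, in expectation, at every iteration after

$$O\Big(\kappa n^2\log\frac1\epsilon+\frac{\kappa n}{\sqrt\epsilon}\Big). \tag{2}$$

The same bound holds for the objective gap, and for that criterion we prove a matching lower bound. We also determine the complexity for nondifferentiable utilities. There, [13, Theorem 3.2] gives a rate for the gradient of a smoothed objective but none for the objective gap. We do not need the set of optima to be bounded.

Our protocols first compute a near-optimal allocation, called the *plan*, and then deliver it. Delivery costs the first term of (2). Planning would be easy with unlimited messages, since all $n$ gradients could be flooded in $\kappa n$ iterations. The difficulty is to plan equally fast when a message has only $O(b)$ bits, where $b\approx m\log(nm/\epsilon)$ is the length of one gradient.

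With network coding, one exchange of $b$-bit reports among all agents costs $O(\kappa(n+n^2/b))$ iterations. If $b>n$, this is linear in $n$, and we run an accelerated gradient method. If $b\le n$, we search for the equilibrium prices by cutting planes. This takes $O(b)$ exchanges, so $b$ cancels and the whole search costs $O(\kappa n^2)$. The two ranges meet without any logarithmic loss.

The closest earlier result is that of Doan and Olshevsky [5]. For $m=1$ they bound the time to reach a relative objective gap $\epsilon$ by $O(\kappa n^2/\epsilon)$. The accelerated method ADOM [12] solves a dual problem of the form (1) with smooth, strongly concave utilities. Accelerated methods for consensus problems on dynamic networks appear in [11, 16], and the nondifferentiable consensus case is settled in [10]. These communication bounds multiply a centralized iteration count by at least the condition number $\chi$ of the network, which has order $n^2$ on a path. The lower bounds of [10, 11] use networks with $\chi$ of order $n$, so they do not contradict (2).

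Primal-dual methods such as [3] treat nondifferentiable resource sharing on dynamic networks and attain feasibility in the limit; see also [9] for directed graphs. Nedić, Olshevsky, and Shi [20] report an additive scaling $n^2+n\sqrt{L/\mu}$ for $\mu$-strongly convex costs, with an iteration that, as we understand it, is built on one fixed mixing matrix. Whether convergence time linear in $n$ is possible on dynamic networks is raised in [19]. For problem (1), our results show that the term polynomial in $1/\epsilon$ can be made linear in $n$, while the initial delay cannot.

The tools we use are known, and we credit them where they appear. Our contributions are the additive bounds for all $m$ with gradient-sized messages, their optimality, and the separation between monotone and general protocols.

Section 2 describes the model and the communication primitive. Section 3 presents the protocols and their convergence rates, and section 4 gives the lower bounds. Section 5 discusses limitations. The proofs are collected in the appendix.

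## 2. Communication between agents

Let $G(t)=(N,E(t))$, with $N=\{1,\dots,n\}$, be the graph at iteration $t$. The sequence of graphs is fixed in advance and is unknown to the agents. We use the connectivity condition of [13].

**Assumption 2.1.** *There are integers $1=T_1<T_2<\cdots$ with $T_{z+1}-T_z\le\kappa$ such that, for each $z$, the edges present during the window $T_z,\dots,T_{z+1}-1$ connect $N$.*

In one iteration of a *protocol*, each agent does the following, in order.

1. It evaluates at most one gradient or subgradient of its own utility, at a point of its choice.
2. It exchanges messages with its current neighbors, at most three times, as in [5].
3. It transfers to or from each neighbor an amount of resources agreed in these messages.

Every allocation $\lambda^t$ is therefore feasible. Agents know $n$ and their own labels, and they may randomize. Local arithmetic is exact and is not charged. Throughout, $C$, $c$, and the constants in $O(\cdot)$ are absolute.

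In a *survey*, each agent contributes a bit string, its *report*, and learns the reports of all the others. The next lemma adapts the network coding scheme of Haeupler [7] and Haeupler and Karger [8] so that $\kappa$ need not be known.

**Lemma 2.1.** *Consider $Q$ successive surveys with reports of $O(b)$ bits, where $b$ is a positive integer. Suppose each report can be computed from the outcomes of earlier surveys with at most $q$ evaluations. The surveys can be carried out without error using messages of $O(b+\log(nQ))$ bits. With probability at least $1-\delta$, the number of iterations is*

$$O\big(\kappa Q(n+n^2/b)+Qq+\kappa\log(1/\delta)\big).$$

To report vectors in $\mathbb R^m$ with error at most $\eta$, the agents round each coordinate to an integer multiple of $\eta/\sqrt m$. Suppose any two of the vectors are known to be within distance $D$. Then it suffices to report these integers modulo a fixed integer larger than $2(D\sqrt m/\eta+1)$, because a receiver can recover them by comparison with its own (compare [17]). Such a report has $O(m\log(2+mD/\eta))$ bits.

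## 3. Decentralized resource allocation

Let $\|\cdot\|$ be the Euclidean norm. On $\mathbb R^{nm}$ we also use $\langle x,y\rangle=\frac1n\sum_i x_i^Ty_i$ and $\|x\|_n=\|x\|/\sqrt n$.

**Assumption 3.1.** *Problem (1) has an optimal solution $\lambda^*$, and the agents know $R>0$ with $\|\lambda^*-\lambda^1\|_n\le R$.*

We work with displacements $x=\lambda-\lambda^1$ and convex costs $h_i(x_i)=-f_i(\lambda_i^1+x_i)$. The task is then to minimize $h(x)=\frac1n\sum_i h_i(x_i)$ on

$$S=\Big\{x:\sum_i x_i=0\Big\},$$

and $x^*=\lambda^*-\lambda^1$ is a minimizer. For an accuracy $0<\epsilon\le1/2$, set

$$b=\lceil m\log(nm/\epsilon)\rceil.$$

We first describe the delivery of a plan $\hat x\in S$. Fix a unit $\eta>0$. When agent $i$ learns $\hat x_i$, it rounds its surplus $-\hat x_i/\eta$ to the nearest integer vector $z_i$. The agents that have done so apply the following rule to each resource separately. It is an integer version of the load-balancing rule of [18].

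1. Each agent announces its value $z_i$.
2. It makes an offer to a neighbor of least value, provided that value is at most $z_i-3$.
3. Each agent that receives offers accepts one from a sender of greatest value.

An accepted offer from $i$ to $j$ moves $\lfloor(z_i-z_j)/3\rfloor$ units from $i$ to $j$, and the values are updated accordingly.

**Lemma 3.1.** *Let $p\ge0$ be the number of windows before iteration $t$ throughout which all agents have applied this rule. Then*

$$\|\lambda^t-\lambda^1-\hat x\|_n\le\|\hat x\|_n\,e^{-p/(32n^2)}+5n\eta\sqrt m.$$

For small $b$, the plan comes from a center-of-gravity search over prices. The allocation is recovered from an accuracy certificate in the sense of [22]. A small quadratic term keeps the plan within $O(R)$ of the starting point, which avoids a factor $\log n$ in the delivery time.

**Lemma 3.2.** *Let $\rho=\sqrt nR$ and $\mu>0$. Suppose the subgradients of every $h_i$ have norm at most a known $G$ on the ball of radius $4\rho$ about $0$. Put $\ell=m\log(n+nG/(\mu R))$. The agents can compute $\hat x\in S$ with*

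$$\|\hat x\|_n\le2R,\qquad h(\hat x)-h(x^*)\le\mu R^2,$$

*using $O(\ell)$ surveys. Each report takes $O(\ell)$ evaluations and has $O(\ell+m\log m)$ bits.*

### 3.1. The differentiable case

**Assumption 3.2.** *Each $f_i$ is concave and has an $L$-Lipschitz gradient, and $L$ is known.*

For large $b$, all agents simulate one accelerated gradient method, using one survey per step. Let $x^0\in S$ be commonly known, and let $X=\{x\in S:\|x-x^0\|_n\le R\}$. We use the inexact oracle of [4]. Given $y\in X$, each agent $i$ produces a vector $g_i$ such that, for some number $a$,

$$0\le h(x)-a-\langle g,x-y\rangle\le\frac{\bar L}2\|x-y\|_n^2+\delta\qquad\forall x\in X. \tag{3}$$

Set $\alpha_k=k/(2\bar L)$, $A_k=k(k+1)/(4\bar L)$, and $w^0=x^0$. The iteration is

$$y^k=\frac{A_{k-1}x^{k-1}+\alpha_kw^{k-1}}{A_k},\quad w^k=\operatorname{Proj}_X(w^{k-1}-\alpha_k\tilde g^k),\quad x^k=\frac{A_{k-1}x^{k-1}+\alpha_kw^k}{A_k}, \tag{4}$$

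where $\tilde g^k$ consists of the oracle vectors at $y^k$, each reported with error at most $\eta$.

**Lemma 3.3.** *Under (3), $h(x^K)-\min_Xh\le2\bar LR^2/K^2+K(\delta+4R\eta)$.*

Our main result combines the two planning methods with the delivery rule.

**Theorem 3.1.** *Suppose that Assumptions 2.1, 3.1, and 3.2 hold, and let*

$$T=C\kappa\Big(n^2\log\frac1\epsilon+\frac n{\sqrt\epsilon}\Big).$$

*For every $m$, each of the following guarantees is achieved by a protocol that sends $O(b)$-bit messages, keeps every $\lambda^t$ feasible, and does not use $\kappa$:*

1. *$\mathrm E[f(\lambda^*)-f(\lambda^t)]\le\epsilon LR^2$ for all $t\ge T$;*
2. *if the agents know $\Delta\ge f(\lambda^*)-f(\lambda^1)$ in place of $R$, then $\mathrm E\|\tilde v(\lambda^t)\|^2\le\epsilon nL\Delta$ for all $t\ge T$;*
3. *if $b\le n$, both statements hold with $T=C\kappa n^2\log(1/\epsilon)$.*

For example, at $\epsilon=n^{-2}$ the bound of [13] is $O(\kappa^2n^5)$, and an accelerated bound of product form is $O(\kappa n^3)$. Theorem 3.1 gives $O(\kappa n^2\log n)$.

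### 3.2. The nondifferentiable case

**Assumption 3.3.** *Each $f_i$ is concave, its subgradients have Euclidean norm at most $M$, and $M$ is known.*

This follows from the $l_1$ bound assumed in [13], with the same constant. In the spirit of [23], we apply (4) to the Moreau envelopes

$$h_i^\Lambda(y)=\min_u\Big\{h_i(u)+\frac\Lambda2\|u-y\|^2\Big\}.$$

These functions are convex, have $\Lambda$-Lipschitz gradients, and satisfy

$$h_i-\frac{M^2}{2\Lambda}\le h_i^\Lambda\le h_i. \tag{5}$$

As in communication sliding [14], each agent takes several local steps between surveys. Given $y\in\mathbb R^m$, agent $i$ sets $\bar g^0=0$ and computes, for $s=1,\dots,q$,

$$u^s=y-\frac{\bar g^{s-1}}\Lambda,\qquad g^s\in\partial h_i(u^s),\qquad\bar g^s=\frac2{s(s+1)}\sum_{r\le s}rg^r.$$

**Lemma 3.4.** *There is a number $a$ such that, for all $x\in\mathbb R^m$,*

$$0\le h_i^\Lambda(x)-a-(\bar g^q)^T(x-y)\le\Lambda\|x-y\|^2+\frac{16M^2}{\Lambda q}.$$

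**Theorem 3.2.** *Suppose that Assumptions 2.1, 3.1, and 3.3 hold. For every $m$, there is a protocol that sends $O(b)$-bit messages, keeps every $\lambda^t$ feasible, does not use $\kappa$, and satisfies $\mathrm E[f(\lambda^*)-f(\lambda^t)]\le\epsilon MR$ for all*

$$t\ge C\Big(\kappa n^2\log\frac1\epsilon+\frac{\kappa n}\epsilon+\frac1{\epsilon^2}\Big).$$

*If $b\le n$, it suffices that $t\ge C\kappa n^2\log(1/\epsilon)$.*

## 4. Lower bounds

In this section, protocols may send messages of unlimited length, share random bits, and know $\kappa$.

**Theorem 4.1.** *Let $n\ge8$, $\kappa\ge2$, and $\epsilon\le c$. Suppose that, for all admissible instances and graph sequences, a protocol has expected objective gap at iteration $t$ at most $\epsilon LR^2$ (differentiable case) or $\epsilon MR$ (nondifferentiable case). Then*

1. *for every $m$, in both cases, $t\ge c\kappa n^2\log(1/\epsilon)$;*
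2. *for $m$ large enough in terms of $n,\kappa,\epsilon$, in the differentiable case, $t\ge c\kappa n/\sqrt\epsilon$;*
3. *for $m$ large enough in terms of $n,\kappa,\epsilon$, in the nondifferentiable case, $t\ge c(\kappa n/\epsilon+1/\epsilon^2)$.*

Thus, in the worst case over $m$, claim 1 of Theorem 3.1 and Theorem 3.2 are optimal up to constant factors. The objective-gap bounds for $b\le n$ are optimal for each such $m$.

The methods of [5, 13] never decrease $f$, whereas ours may do so during delivery. The next theorem shows that this property has to be given up to obtain (2).

**Theorem 4.2.** *Let $n$ be a multiple of $8$, $\kappa\ge2$, and $m=1$. Suppose a protocol makes $f(\lambda^t)$ nondecreasing with probability one on every differentiable instance and admissible graph sequence. Then for every $t$ there are an instance and a graph sequence with*

$$\mathrm E[f(\lambda^*)-f(\lambda^t)]\ge\frac{LR^2}{128\,(1+160\lceil t/\kappa\rceil/n^2)^2}.$$

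Monotone protocols therefore need $\Omega(\kappa n^2/\sqrt\epsilon)$ iterations. For small $\epsilon$, this exceeds (2) by a factor of order $n$.

## 5. Discussion

Resource allocation on a dynamic network has two separate costs. Resources can be forced to spread diffusively, which takes time of order $\kappa n^2\log(1/\epsilon)$. The information needed for one step of a gradient method crosses the network in time of order $\kappa n$. We have shown that these costs add, even with gradient-sized messages, and that they multiply for monotone protocols.

Our protocols ask more of the agents than the method of [13]. They use labels, the value of $n$, a target accuracy, and gradient evaluations away from the current allocation. The agents also store reports from all the others. We count iterations, evaluations, and message bits, and we make no claim about the cost of local arithmetic, which includes computing centers of gravity. As in (1), holdings may be negative. We leave open the first lower bound for $\kappa=1$, and the exact dependence on $m$ between the range $b\le n$ and the high-dimensional range.

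## Appendix A. Proofs

### Proof of Lemma 2.1

Divide the agents into $J=\lceil n/b\rceil$ groups of size at most $\min(b,n)$. A *batch* consists of the reports of one group in one survey. Order the $QJ$ batches survey by survey.

In a batch of size $g$, prefix the $j$th report with the $j$th unit vector of $\mathbb F_2^g$, called its header. For each batch, an agent stores the $\mathbb F_2$-span of the vectors it has created or received. It can decode the batch exactly when its headers span $\mathbb F_2^g$. In each iteration, every agent names the first batch it has not decoded, and each neighbor answers with a uniform element of its own span for that batch. Agents keep answering after they have finished. These messages have the stated length, and decoding is never wrong.

Consider a batch from the first window in which all earlier batches have been decoded everywhere and all its reports are ready. For nonzero $\omega\in\mathbb F_2^g$, let $A_\omega$ be the set of agents that hold a header not orthogonal to $\omega$. This set is nonempty.

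If $A_\omega\ne N$ at the start of a window, some edge of that window leaves it. When this edge appears, its outer endpoint has either already joined $A_\omega$ or requests this batch. In the second case it joins with probability at least $1/2$. So $A_\omega$ grows in each window with conditional probability at least $1/2$.

The batch is decoded everywhere once $A_\omega=N$ for all $\omega$. Conditionally on the past, the number $Y$ of windows needed therefore satisfies

$$\Pr(Y>s)\le2^g\Pr(\mathrm{Bin}(s,\tfrac12)<n)\le4^n(3/4)^s.$$

Hence $\Pr(Y>5n+s)\le(3/4)^s$. The total over all batches is stochastically dominated by $5nQJ$ plus a sum of $QJ$ independent geometric variables. With probability at least $1-\delta$, it is $O(nQJ+\log(1/\delta))$. Waiting for a window to start adds at most $\kappa$ iterations per batch, and computing the reports adds at most $q$ per survey. □

### Proof of Lemma 3.1

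Fix a resource. The mean $\bar z$ of the values is invariant. Let $V=\sum_i(z_i-\bar z)^2$, where agents that have not yet started are counted with their initial values.

A trade across a difference $d\ge3$ moves $\tau$ units, with $d/5\le\tau\le d/3$. In one iteration, each agent gives at most once and receives at most once. Hence $V$ decreases by at least

$$\sum_{\text{trades}}(2\tau d-2\tau^2)\ge\frac14\sum_{\text{trades}}d^2.$$

Moreover, each new value is a convex combination of the old values of the agent and its trading partners.

Now take a window in which all agents take part. We use the cut argument of [18]. Let $a_1\le\dots\le a_n$ be the values at the start of the window. For each $k$ with $a_{k+1}-a_k\ge3$, consider the cut between the $k$ lowest agents and the rest. Until a trade crosses this cut, the low side stays at most $a_k$ and the high side stays at least $a_{k+1}$.

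Some edge crosses the cut during the window. If no trade has crossed it earlier, the high endpoint makes an offer to an agent on the low side, and that agent accepts an offer from the high side. So some trade crosses the cut.

Assign each such cut to one of the earliest trades crossing it. A trade assigned the cuts $k_1<\dots<k_r$ has $d\ge a_{k_r+1}-a_{k_1}$, which is at least the sum of their gaps. Put $D=a_n-a_1$. If $V\ge16n^3$, then $D\ge4n$, because $V\le nD^2$. In that case the decrease of $V$ over the window is at least

$$\frac14\sum_{k:\,a_{k+1}-a_k\ge3}(a_{k+1}-a_k)^2\ge\frac{(D-2n)^2}{4n}\ge\frac{D^2}{16n}\ge\frac V{16n^2}.$$

After $p$ such windows, $V\le V_0e^{-p/(16n^2)}+16n^3$, where $V_0$ is the initial value.

Let $P$ be the orthogonal projection onto $S$. We have $\lambda^t-\lambda^1-\hat x=\eta z+r\in S$, where the rounding remainder $r$ is constant and $\|r\|_n\le\eta\sqrt m/2$. Summing the last bound over the resources gives

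$$\eta\|Pz\|_n\le(\|\hat x\|_n+\|r\|_n)e^{-p/(32n^2)}+4n\eta\sqrt m.$$

Adding $\|Pr\|_n$ proves the lemma. □

### Proof of Lemma 3.2

We use the following certificate twice.

**Lemma A.1.** *Let $U=U_1\subset\mathbb R^m$ be a ball of radius $r$, let $0<\theta<1$, and let $Q=\lceil3m\log(2/\theta)\rceil$. For $k=1,\dots,Q$, let $u^k$ be the center of gravity of $U_k$, let $g^k$ be any vector with $\|g^k\|\le\Gamma$, and put $U_{k+1}=\{u\in U_k:(g^k)^T(u-u^k)\le0\}$. Then some probability vector $\alpha$ satisfies*

$$\max_{u\in U}\sum_k\alpha_k(g^k)^T(u^k-u)\le\theta\Gamma r.$$

*Proof.* The claim is trivial if some $g^k$ is zero. Otherwise we use Grünbaum's theorem [6]: a half-space bounded by a hyperplane through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. It gives $\operatorname{vol}U_{Q+1}<(\theta/2)^m\operatorname{vol}U$.

So for each $u\in U$ there is $w\in U$ such that $u+\frac\theta2(w-u)$ violates some cut $k$. For this $k$,

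$$(g^k)^T(u^k-u)<\tfrac\theta2(g^k)^T(w-u)\le\theta\Gamma r.$$

The minimax theorem now gives $\alpha$. □

Put $H_i(u)=h_i(u)+\frac\mu2\|u\|^2$ and $H(x)=\frac1n\sum_iH_i(x_i)$. Let $G'=G+4\mu\rho$ and $\theta=\mu R^2/(12G'\rho)$. Then $m\log(2/\theta)=O(\ell)$.

Given a price $\nu$ with $\|\nu\|\le G'$, agent $i$ applies Lemma A.1 on the ball of radius $\rho$ about $0$, using subgradients of $H_i(u)+\nu^Tu$. By convexity, $\sum_k\alpha_ku^k$ minimizes this function on the ball to within $2\theta G'\rho$. The agent reports this point with error at most $\theta\rho$.

Call the report $x_i(\nu)$, and let $e(\nu)=\frac1n\sum_ix_i(\nu)$. Both have norm at most $2\rho$. Since $\|x_i^*\|\le\rho$ and $x^*\in S$,

$$H(x(\nu))+\nu^Te(\nu)\le H(x^*)+4\theta G'\rho. \tag{6}$$

All agents apply Lemma A.1 to the ball of prices $\|\nu\|\le G'$, with $g^k=-e(\nu^k)$. They select the same weights $\alpha$ by a fixed rule. With $\bar e=\sum_k\alpha_ke(\nu^k)$, the certificate reads

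$$G'\|\bar e\|-\sum_k\alpha_k(\nu^k)^Te(\nu^k)\le2\theta G'\rho. \tag{7}$$

Set $\hat x_i=\sum_k\alpha_kx_i(\nu^k)-\bar e$. Then $\hat x\in S$ and $\|\hat x_i\|\le4\rho$. Convexity, the Lipschitz bound, (6), and (7) give

$$H(\hat x)\le\sum_k\alpha_kH(x(\nu^k))+G'\|\bar e\|\le H(x^*)+6\theta G'\rho.$$

Thus $h(\hat x)+\frac\mu2\|\hat x\|_n^2\le h(x^*)+\mu R^2$. Since $h(\hat x)\ge h(x^*)$, both claims follow. □

### Proof of Lemma 3.3

Let $a_k$ be the number in (3) at $y^k$, and put $\ell_k(x)=a_k-2R\eta+\langle\tilde g^k,x-y^k\rangle$. Since $X$ has diameter $2R$, on $X$ we have

$$0\le h(x)-\ell_k(x)\le\frac{\bar L}2\|x-y^k\|_n^2+\delta',\qquad\delta'=\delta+4R\eta.$$

Note that $x^k-y^k=(\alpha_k/A_k)(w^k-w^{k-1})$ and $\bar L\alpha_k^2\le A_k$. For every $x\in X$,

$$\begin{aligned}A_kh(x^k)&\le A_{k-1}\ell_k(x^{k-1})+\alpha_k\ell_k(w^k)+\tfrac12\|w^k-w^{k-1}\|_n^2+A_k\delta'\\&\le A_{k-1}h(x^{k-1})+\alpha_kh(x)+\tfrac12\|x-w^{k-1}\|_n^2-\tfrac12\|x-w^k\|_n^2+A_k\delta'.\end{aligned}$$

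The second inequality holds because $w^k$ minimizes the strongly convex function $\alpha_k\ell_k(w)+\frac12\|w-w^{k-1}\|_n^2$ on $X$. Sum over $k$ and divide by $A_K$. □

### Proof of Theorem 3.1

It suffices to prove the bounds with $O(\epsilon)$ in place of $\epsilon$. We write $\nabla h=(\nabla h_i)_i$, which is the gradient with respect to $\langle\cdot,\cdot\rangle$.

*Delivery.* Each plan below satisfies $\|\hat x\|_n\le2R$. Deliver it with unit $\eta=\epsilon R/(n\sqrt m)$. The integer values stay within their initial range, so the messages have $O(b)$ bits. By Lemma 3.1, the distance to the plan is always at most $5R$. It is at most $7\epsilon R$ once $\lceil32n^2\log(1/\epsilon)\rceil$ full windows have passed since planning ended.

Let $T'$ be the bound of Lemma 2.1 on the planning time, with $\delta=\epsilon^2$. Then

$$\mathrm E\|\lambda^t-\lambda^1-\hat x\|_n^2\le74\epsilon^2R^2\qquad\text{for all }t\ge T'+C\kappa n^2\log(1/\epsilon). \tag{8}$$

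*Proof of 1 when $b>n$.* Exact gradients satisfy (3) with $\bar L=L$ and $\delta=0$. Run (4) from $x^0=0$ with reporting error $LR/(4K^3)$. Lemma 3.3 gives

$$h(x^K)-h(x^*)\le3LR^2/K^2. \tag{9}$$

The vectors $\nabla h_i(x_i^*)$ are all equal by optimality. At any point of $X$, the gradients of two agents therefore differ by at most $4L\sqrt nR$, and reports need $O(m\log(nmK))$ bits. Take $K=\lceil\epsilon^{-1/2}\rceil$ and $\hat x=x^K$. Since $b>n$, we get $T'=O(\kappa n/\sqrt\epsilon)$.

Smoothness on $S$ gives $\|P\nabla h(\hat x)\|_n^2\le2L(h(\hat x)-h(x^*))$. Hence, for $x\in S$,

$$h(x)-h(x^*)\le2(h(\hat x)-h(x^*))+L\|x-\hat x\|_n^2. \tag{10}$$

The claim follows from (8), (9), and (10).

*Proof of 2 when $b>n$.* We may assume $\Delta>0$. We use recursive regularization [1, 15]. Put

$$\mu=\epsilon L,\qquad R=\sqrt{2\Delta/\mu},\qquad\mu_s=4^s\mu,\qquad r_s=8^{-s}R,$$

and let $\sigma$ be the largest index with $\mu_\sigma\le L$. Starting from $c^0=0$, we construct commonly known points $c^s\in S$ and functions

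$$H_s(x)=h(x)+\sum_{j=0}^s\frac{\mu_j}2\|x-c^j\|_n^2.$$

For $s\le\sigma$, the function $H_s$ is separable, $\mu_s$-strongly convex, and has a $3L$-Lipschitz gradient. Let $o^s$ be its minimizer on $S$. We maintain $\|c^s-o^s\|_n\le r_s$. This holds for $s=0$, because $H_0(o^0)\le h(0)$ implies $\frac\mu2\|o^0\|_n^2\le\Delta$.

Obtain $c^{s+1}$ by running (4) on $H_s$ from $c^s$, with radius $r_s$, for $K_s=\lceil34\sqrt{L/\mu_s}\rceil$ steps. By (9) and strong convexity,

$$\|c^{s+1}-o^s\|_n^2\le\frac{18Lr_s^2}{\mu_sK_s^2}\le r_{s+1}^2.$$

The inequalities $H_{s+1}(o^{s+1})\le H_{s+1}(o^s)$ and $H_s(o^{s+1})\ge H_s(o^s)$ give $\|c^{s+1}-o^{s+1}\|_n\le\|c^{s+1}-o^s\|_n$. So the invariant is preserved.

Take $\hat x=c^{\sigma+1}$. Since $\|c^{s+1}-c^s\|_n\le r_s$, we have $\|\hat x-c^s\|_n\le2r_s$, and in particular $\|\hat x\|_n\le2R$. Using $P\nabla H_\sigma(o^\sigma)=0$ and $L<\mu_{\sigma+1}$, we obtain

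$$\|P\nabla h(\hat x)\|_n\le3Lr_{\sigma+1}+2\sum_{s\le\sigma}\mu_sr_s\le6\mu R. \tag{11}$$

The number of surveys is $\sum_sK_s=O(1/\sqrt\epsilon)$, and each has $O(b)$-bit reports. Finally, $\|\tilde v(\lambda^1+x)\|^2=n\|P\nabla h(x)\|_n^2$. So (8) and (11) give

$$\mathrm E\|\tilde v(\lambda^t)\|^2=O(n\epsilon^2L^2R^2)=O(\epsilon nL\Delta).$$

*Proof of 3.* This also proves claims 1 and 2 when $b\le n$. One survey gives all agents a vector $g_0$ within $LR$ of $\nabla h_1(0)$. Replacing each $h_i(u)$ by $h_i(u)-g_0^Tu$ leaves $h$ unchanged on $S$. For $\|u\|\le4\rho$,

$$\|\nabla h_i(u)-g_0\|\le L\|u-x_i^*\|+L\|x_1^*\|+LR\le7L\rho.$$

Lemma 3.2 with $\mu=\epsilon L$ then gives a plan with gap at most $\epsilon LR^2$. It uses $O(b)$ surveys, with $O(b)$ evaluations and $O(b)$ bits per report. Since $b\le n$,

$$T'=O\big(\kappa b(n+n^2/b)+b^2+\kappa\log(1/\epsilon)\big)=O(\kappa n^2). \tag{12}$$

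The bound on the objective gap follows from (8) and (10).

For the gradient bound, define $\mu$, $R$, and $H_0$ as in the proof of 2. Apply the procedure just described to $H_0$, whose gradient is $2L$-Lipschitz, with accuracy $\epsilon^2$. It gives $\|\hat x\|_n\le2R$ and $\|P\nabla H_0(\hat x)\|_n^2\le8\mu^2R^2$. Hence $\|P\nabla h(\hat x)\|_n\le5\mu R$, and we conclude as before. □

### Proof of Lemma 3.4

Let $W_s=s(s+1)/2$, $\Psi_0=0$, and

$$\Psi_s(u)=\sum_{r\le s}r\Big[h_i(u^r)+(g^r)^T(u-u^r)+\frac\Lambda2\|u-y\|^2\Big].$$

This quadratic has Hessian $\Lambda W_sI$ and minimizer $u^{s+1}=y-\bar g^s/\Lambda$. Also $\|u^{s+1}-u^s\|\le2Ms/(\Lambda W_s)$. Therefore

$$\min\Psi_s=\Psi_s(u^s)-\frac{\Lambda W_s}2\|u^s-u^{s+1}\|^2\ge\min\Psi_{s-1}+s\,h_i^\Lambda(y)-\frac{4M^2}\Lambda.$$

It follows that $a=\min\Psi_q/W_q$ satisfies $a\ge h_i^\Lambda(y)-\delta_0$, where $\delta_0=8M^2/(\Lambda q)$.

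The weighted average of the linearizations is an affine minorant of $h_i$, and its Moreau envelope is $x\mapsto a+(\bar g^q)^T(x-y)$. Hence $\omega(x)=h_i^\Lambda(x)-a-(\bar g^q)^T(x-y)$ is nonnegative. It has a $\Lambda$-Lipschitz gradient and $\omega(y)\le\delta_0$, so $\|\nabla\omega(y)\|^2\le2\Lambda\delta_0$. Consequently

$$\omega(x)\le\delta_0+\sqrt{2\Lambda\delta_0}\,\|x-y\|+\frac\Lambda2\|x-y\|^2\le2\delta_0+\Lambda\|x-y\|^2.\qquad\square$$

### Proof of Theorem 3.2

If $b\le n$, use Lemma 3.2 with $G=M$ and $\mu=\epsilon M/R$. The plan has gap at most $\epsilon MR$, and (12) bounds the planning time.

If $b>n$, take $K=q=\lceil1/\epsilon\rceil$ and $\Lambda=MK/R$. By Lemma 3.4, the average of the envelopes satisfies (3) with $\bar L=2\Lambda$ and $\delta=16M^2/(\Lambda K)$. The oracle vectors have norm at most $M$, so reporting them with error $M/(4K^2)$ takes $O(b)$ bits. Run (4) from $0$ and put $\hat x=x^K$. Lemma 3.3 and (5) give

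$$h(\hat x)-h(x^*)\le\frac{M^2}{2\Lambda}+\frac{4\Lambda R^2}{K^2}+\frac{16M^2}\Lambda+\frac{MR}K\le\frac{22MR}K.$$

Lemma 2.1 gives $T'=O(\kappa nK+K^2)$.

In both cases, deliver the plan as before. Since $h$ is $M$-Lipschitz for $\|\cdot\|_n$, (8) shows that delivery adds $O(\epsilon MR)$ to the expected gap. Rescaling $\epsilon$ completes the proof. □

### Proof of Theorem 4.1

We use random instances or graph sequences that are independent of the protocol's random bits. Averaging then yields a fixed hard choice.

*Proof of 1.* Place the agents on seats $1,\dots,n$, and use windows of length $\kappa$. In the first iteration of a window, link the occupants of seats $(1,2),(3,4),\dots$. In the second, link the occupants of $(2,3),(4,5),\dots$. The other iterations have no links. After each of the two active iterations, every linked pair swaps seats independently with probability $1/2$. The union of the links in a window is a path, so Assumption 2.1 holds.

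Condition on the protocol's random bits. Let $\xi\in\mathbb R^n$ list the expected holding of the first resource at each seat. A trade preserves the total of a pair and is independent of the swap that follows it. Whatever the protocol does, the two iterations therefore multiply $\xi$ by $\Pi_1$ and $\Pi_2$, the orthogonal projections that average the linked pairs.

Let $u_j=j-(n+1)/2$, so that $\|u\|^2=n(n^2-1)/12$. Averaging a pair with difference $d$ reduces the squared norm by $d^2/2$. The differences are $1$ under $\Pi_1$ and then at most $2$ under $\Pi_2$. Thus

$$\|\Pi_2\Pi_1u\|^2\ge\|u\|^2-\frac{5n}4\ge\Big(1-\frac{16}{n^2}\Big)\|u\|^2.$$

Jensen's inequality for the positive semidefinite matrix $\Pi_1\Pi_2\Pi_1$ gives

$$\|(\Pi_2\Pi_1)^pu\|\ge\frac{u^T(\Pi_1\Pi_2\Pi_1)^pu}{\|u\|}\ge\Big(1-\frac{16}{n^2}\Big)^p\|u\|\ge e^{-32p/n^2}\|u\|.$$

Let $B=0$. Start with holdings $Ru/\|u\|_n$ of the first resource and none of the others. At iteration $t$, with $p=\lceil t/\kappa\rceil$, we have $\|\xi\|_n\ge Re^{-32p/n^2}$ and $\|\xi\|_\infty\le2R$.

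For $f_i=-\frac L2\|\cdot\|^2$, the expected gap is at least $\frac L2\|\xi\|_n^2$. For $f_i=-M\|\cdot\|$, it is at least $M\|\xi\|_1/n\ge M\|\xi\|_n^2/(2R)$. In both cases $\epsilon\ge\frac12e^{-64p/n^2}$, which proves the claim.

*Proof of 3.* We adapt the chain constructions of [2, 24, 25] and the parallel lower bound of [21] to problem (1). By scaling, we may take $M=2$ and $R=1$. Let $\lambda^1=0$ and $B=0$. The graph is the path $1,\dots,n$ at multiples of $\kappa$, and is empty otherwise.

Fix $k\ge2$, and let $v_1,\dots,v_k$ be uniformly random orthonormal vectors in $\mathbb R^m$. Put $a=k^{-1/2}$, $\zeta=a/(8k)$, $y_0=a$, and $y_r(x)=v_r^Tx$ for $r\ge1$. Define

$$\psi_r(x)=a\,[y_{r-1}(x)-y_r(x)-2\zeta]_+,\qquad r=1,\dots,k,$$

$$F_{\rm o}(x)=\max\Big\{\sum_{r\text{ odd}}\psi_r(x),\,2\|x\|-2\Big\},\qquad F_{\rm e}(x)=\max\Big\{\sum_{r\text{ even}}\psi_r(x),\,2\|x\|-2\Big\}.$$

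Each sum is $1$-Lipschitz and at most $1+\|x\|$. So $F_{\rm o}$ and $F_{\rm e}$ are nonnegative, convex, and $2$-Lipschitz, and both equal $2\|x\|-2$ when $\|x\|>3$.

The first $s=\lceil n/4\rceil$ agents have cost $F_{\rm o}(x)$, the last $s$ have cost $F_{\rm e}(-x)$, and the others have cost $2\|x\|$. An evaluation returns the subgradient of least norm. Giving $a\sum_rv_r$ to each agent of the first group, its negative to each agent of the last, and $0$ to the others has cost zero. This allocation is optimal and has $\|x^*\|_n\le1$.

For feasible $x$, let $\bar x$ be the mean holding of the first group and $-\bar x'$ that of the last. Convexity and the Lipschitz bound give

$$h(x)\ge\frac sn\big(F_{\rm o}(\bar x)+F_{\rm e}(\bar x')+2\|\bar x-\bar x'\|\big)\ge\frac14\big(F_{\rm o}(\bar x)+F_{\rm e}(\bar x)\big). \tag{13}$$

If $|y_k(\bar x)|<\zeta$, then $\sum_r\psi_r(\bar x)\ge a(a-3k\zeta)\ge a^2/2$ by telescoping. Therefore

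$$h(x)\ge\frac1{8k}\qquad\text{if }\ |y_k(\bar x)|<\zeta\ \text{ or }\ \|\bar x\|>5. \tag{14}$$

Divide time into epochs of $\kappa\lfloor n/8\rfloor$ iterations. Within an epoch, information travels at most $3n/8$ links, which is less than the distance between the two end groups. Consider a *truncated run* of $k-1$ epochs, in which evaluations during epoch $e$ omit all terms $\psi_r$ with $r>e$.

By induction, all states at the start of epoch $e$ depend only on the random bits and $v_1,\dots,v_{e-1}$. During that epoch:

- the queries of the group that owns $\psi_e$ depend on no $v_r$ with $r>e$, and its omitted terms involve only $v_{e+1},\dots,v_k$;
- the queries of the other end group depend on no $v_r$ with $r\ge e$, and its omitted terms involve only $v_e,\dots,v_k$.

So if $v_r$ occurs in a term omitted at a query $x$, it is conditionally uniform on a sphere in a subspace of dimension at least $m-k$. Chebyshev's inequality gives

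$$\Pr\big(|v_r^Tx|>\zeta\|x\|/6\big)\le\frac{36}{\zeta^2(m-k)}.$$

The same bound holds for $v_k$ and the vector $\bar x$ at each iteration of the truncated run. The number of these events does not depend on $m$. For large $m$, with probability at least $1/2$ none of them occurs.

In that case the omitted terms vanish near every query with $\|x\|\le5$, and they do not affect the cost near any other query. The true run then coincides with the truncated run, and (14) applies. Throughout the first $k-1$ epochs, the expected gap is thus at least $1/(16k)=MR/(32k)$. Taking $k$ of order $1/\epsilon$ gives $t\ge c\kappa n/\epsilon$.

For the other term, replace both $F_{\rm o}$ and $F_{\rm e}$ by

$$F(x)=\max\Big\{0,\ \max_{1\le r\le k}\big(a-y_r(x)-2\zeta r\big),\ 2\|x\|-2\Big\}.$$

The same allocation is optimal, and (13) still holds. Use epochs of one iteration, and omit the indices $r>e$ in iteration $e$. The queries of that iteration depend only on the random bits and $v_1,\dots,v_{e-1}$. If $|y_r(x)|<\zeta$ for all $r\ge e$, every omitted term is strictly smaller than term $e$. So the two runs again coincide with probability at least $1/2$ for large $m$.

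Under either condition in (14), $F(\bar x)\ge a/2$. The expected gap during the first $k-1$ iterations is therefore at least $1/(8\sqrt k)$, which gives $t\ge c/\epsilon^2$. The larger of the two lower bounds is at least half their sum.

*Proof of 2.* In the first construction above, replace every cost by its Moreau envelope with $\Lambda=32k$. Then $L=32k$, and the same allocation is optimal with cost zero. By (5), the bound in (14) becomes $1/(8k)-2/\Lambda=1/(16k)$.

It remains to check that the two runs still coincide. For a truncated cost, the gradient of the envelope at $x$ is $\Lambda(x-u)$, where $u$ is the proximal point, and $\|x-u\|\le2/\Lambda<1$. If $\|x\|>5$, then $\|u\|>3$, so the true and truncated costs agree near $u$.

Suppose $\|x\|\le5$. The optimality condition for $u$ gives $\Lambda(x-u)=w+\beta u$, where $\beta\ge0$ and $w$ is spanned by the vectors in the retained terms. Those vectors are orthogonal to every $v_r$ in an omitted term of the same cost. For such $r$, therefore, $|y_r(u)|\le|y_r(x)|<\zeta$, and again the costs agree near $u$.

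In both cases $u$ is also the proximal point of the true cost, so the gradients agree. The expected gap during the first $k-1$ epochs is at least $1/(32k)=LR^2/(1024k^2)$. Take $k$ of order $1/\sqrt\epsilon$. □

### Proof of Theorem 4.2

By scaling, let $L=R=1$. Write $n=8s$ and put

$$p=\lceil t/\kappa\rceil,\qquad A=1+160p/n^2,\qquad\gamma=\frac1{16A^2}.$$

Let $\psi(x)=x^2/2$ for $|x|\le\gamma$, and $\psi(x)=\gamma|x|-\gamma^2/2$ otherwise. The first $2s$ seats hold *sellers* with utility $-\psi(\lambda_i+1)$. The last $2s$ hold *buyers* with utility $-\psi(\lambda_i-1)$. The others hold *relays* with utility $-\lambda_i^2/2$. Start from $\lambda^1=0$ with $B=0$. The optimal value is zero, $\|\lambda^*\|_n\le1$, and the initial gap is at least $\gamma/4$.

Use the graphs from the proof of claim 1 of Theorem 4.1, except that agents of different types never swap seats. Condition on the protocol's random bits, and let $\xi^z$ be the expected holdings by seat at time $T_z$. Let $Q_z$ be the total of $\xi^z$ over the buyers minus its total over the sellers. Let $a_z$ be the Euclidean norm of $\xi^z$ on the relay seats. Monotonicity, concavity, and Jensen's inequality give

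$$0\le n\,\mathrm E[f(\lambda^{T_z})-f(0)]\le\gamma Q_z-a_z^2/2. \tag{15}$$

Define $\varphi\in\mathbb R^n$ by giving both seats $2r-1$ and $2r$ the value

$$\begin{cases}-1,&r\le s+1,\\[2pt]-\cos\dfrac{\pi(r-s-1)}{2s-1},&s+1\le r\le3s,\\[6pt]1,&r\ge3s.\end{cases}$$

The only linked pairs of mixed type occur in the second iteration of a window, and $\varphi$ is constant on each of them. Their trades do not affect $\varphi^T\xi$. Hence

$$\varphi^T\xi^{z+1}=(\Pi_1\Pi_2\varphi)^T\xi^z.$$

The vector $\Pi_1\Pi_2\varphi-\varphi$ vanishes outside the relay seats. Its entries there are one quarter of the second differences of the displayed sequence, so their magnitude is at most $\pi^2/(4s^2)\le160/n^2$. Since $\xi^1=0$,

$$Q_z\le\varphi^T\xi^z+\sqrt n\,a_z\le160n^{-3/2}\sum_{j<z}a_j+\sqrt n\,a_z.$$

Let $Q^*=\max_{z\le p+1}Q_z$. By (15), $a_z\le\sqrt{2\gamma Q^*}$ for these $z$. So $Q^*\le A\sqrt{2\gamma nQ^*}$, that is, $Q^*\le2\gamma nA^2$.

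By (15) again, the expected gain by time $T_{p+1}\ge t$ is at most $2\gamma^2A^2=\gamma/8$. By monotonicity, the expected gap at time $t$ is at least $\gamma/8=1/(128A^2)$. □
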